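# INCOMPRESSIBLE TRACES: A TIGHT FEEDBACK-BIT LAW FOR AUTOREGRESSIVE ONLINE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a class of next-token rules with Littlestone dimension $d$ on $K$ tokens. Learning the last token of an $M$-step rollout costs at most $d$ mistakes when trajectories are revealed, and can cost order $d\log(KM)$ when they are hidden. We ask how many of the $(M-1)\log K$ hidden bits are needed to remove this gap. The learner sees the last token and a $b$-bit summary, which may be designed for the class but depends only on the current prompt and trajectory. In the realizable setting, and in the worst case over unrestricted classes, we determine the mistake bound under the best deterministic summary up to universal constants, for all $d,K,M,b$. For $d\ge4M$, retaining $O(d)$ mistakes requires all but $O(1)$ of the hidden bits, and the same law governs PAC sample complexity. As $d/M$ and $KM$ tend to infinity, keeping a fixed fraction $\alpha<1$ of the bits gives $(1+o(1))\,d\,[(1-\alpha)\log K+\log M]$ mistakes. Randomized summaries can be exponentially shorter: $\Theta(\log(KM))$ bits are necessary and sufficient for $O(d)$ expected mistakes.

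## 1 INTRODUCTION

Intermediate tokens can help a learner even when only the final token is scored (Joshi et al., 2025). In online learning, a base class of Littlestone dimension $d$ needs at most $d$ mistakes under trajectory feedback (Doron-Arad et al., 2026). The hidden-routing paper (Anonymous, 2027) bounds the cost of endpoint feedback by $O(d\log(KM))$ and shows that its alphabet term appears after two steps. Its Table 3 also records what the better bound costs: a trajectory occupies $M\lceil\log K\rceil$ bits in every round.

There are two reasons to expect that this cost can be cut. First, the shared-address family of that paper responds well to compression. Split each $r$-bit address into chunks of $b+1$ bits and reveal the queried chunk. This takes $b$ bits beyond the endpoint and lowers the mistake bound from $dr$ to $d\lceil r/(b+1)\rceil$. Second, the trajectory learner needs only the position and value of the first token it mispredicted, which take $O(\log(KM))$ bits.

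We show that no comparable improvement holds for general classes. The difficulty is that a summary of a trajectory does not know which token surprised the learner. We construct classes in which, whatever the summary discards, some set of targets keeps its unknown addresses in the discarded part. The class is fixed first, and the summary may then be tailored to it, prompt by prompt.

We prove three results, all for realizable learning over unrestricted classes.

1. **A law for deterministic summaries.** Theorem 4.4 determines the worst-case mistake bound under the best $b$-bit summary, up to universal constants, for all parameters.
2. **Incompressibility in large dimension.** For $d\ge4M$, discarding $G$ bits of each trajectory multiplies the mistake bound by $\Theta(1+G/M+\log(1+G))$. The dimension term of PAC learning grows by the same factor. When $d\gg M$, keeping a fixed fraction of the bits lowers the alphabet term proportionally and leaves the leading horizon term unchanged.
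3. **A separation from randomized summaries.** With public coins, the optimal expected mistake bound is $\Theta(d+d\log(KM)/(b+1))$. Private coins also achieve $O(d)$ mistakes with $O(\log(KM))$ bits.

**Table 1: The binary case.** Here $K=2$, $d\ge4M$, $M$ is large, and constants may depend on a fixed $\varepsilon\in(0,1)$.

| Summary | Still $\Theta(d\log M)$ mistakes | $O(d)$ mistakes |
|---|---|---|
| Deterministic | $b\le M-1-M^{\varepsilon}$ | $b\ge M-O(1)$ |
| Private coins | $b\le(1-\varepsilon)\log M$ | $b\ge(1+\varepsilon)\log M$ |
| Public coins | $b=O(1)$ | $b\ge\varepsilon\log M$ |

Section 3 defines the protocol and states the upper bound. Section 4 gives the constructions, and Section 5 treats randomization. Complete proofs are in the appendices.

## 2 RELATED WORK

**Autoregressive composition.** Joshi et al. (2025) introduced the model, and Hanneke et al. (2026) classified its dependence on the horizon in PAC learning. Doron-Arad et al. (2026) proved the trajectory mistake bound and a logarithmic horizon lower bound for endpoint feedback. The closest work is Anonymous (2027), which adds the alphabet term and obtains the joint rate $\Theta(d\log(KM))$ above thresholds on the parameters. These results concern the two ends of our trade-off.

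**Weaker traces.** Altabaa et al. (2025) measure the statistical value of a given form of chain-of-thought supervision. Joshi et al. (2026) study computational hardness when traces come from several sources, and Li et al. (2026) analyze compression of a model's own reasoning. Here the generator is unchanged, and we optimize over all encodings of its trajectory of a given length.

**Techniques.** Our learners use weighted voting over copies of a learner that split after a mistake (Littlestone & Warmuth, 1994; Auer & Long, 1999; Ben-David et al., 2009). The random labeling of lines in Section 4.1 adapts the probabilistic construction of unsatisfiable linear formulas; see Scheder (2010). Table 1 parallels the communication complexity of equality. From that subject we borrow seed reduction (Newman, 1991) and the rounding of private-coin messages (Kushilevitz & Nisan, 1997).

**The remaining question.** The bounds above do not say whether a well-designed short summary can replace the trajectory. A lower bound must defeat every summary with one class, while keeping the dimension of that class at most $d$. Our constructions meet both requirements.

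## 3 SUMMARIZED FEEDBACK AND A GENERAL BOUND

### 3.1 Rollouts and Summaries

Fix integers $d\ge1$ and $K,M\ge2$. Put $\Sigma=\{0,\dots,K-1\}$ and $H=M-1$. We write $\log$ for the base-two logarithm. A generator $f:\Sigma^*\to\Sigma$ run on a prompt $x$ produces $y_t=f(xy_1\cdots y_{t-1})$. Its *trajectory* is $y_1\cdots y_M$, its *hidden word* is $y_1\cdots y_H$, and its *endpoint* is $y_M$.

For a class $\mathcal F$ of generators, $\mathrm{Ldim}(\mathcal F)$ is the multiclass Littlestone dimension. It equals the optimal deterministic mistake bound for predicting single next tokens (Littlestone, 1988; Daniely et al., 2015).

**Definition 3.1 (Summarized feedback).** For an integer $b\ge0$, a $b$-bit *summary* is a map $\sigma:\Sigma^*\times\Sigma^M\to\{0,1\}^b$. In each round the learner receives a prompt $x$ and predicts the endpoint of a fixed unknown $f_\star\in\mathcal F$. It then sees that endpoint and $\sigma(x,\tau)$, where $\tau$ is the trajectory. We write $\mathrm{Opt}(\mathcal F,\sigma)$ for the optimal deterministic mistake bound.

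### 3.2 The Worst-Case Envelope

Define
$$\mathfrak S_M(d,K,b)=\sup_{\mathrm{Ldim}(\mathcal F)\le d}\ \min_\sigma\ \mathrm{Opt}(\mathcal F,\sigma).$$
At $b=0$ this is the endpoint envelope $\mathfrak E_M(d,K)$ of Anonymous (2027).

The *weight* of a word is its number of nonzero symbols. Let $Z_j$ be the set of words in $\Sigma^H$ of weight at most $j$, and put
$$T_j=|Z_j|=\sum_{i\le j}\binom Hi(K-1)^i.$$
A class of dimension $d$ produces at most $T_d$ hidden words on one prompt (Appendix A.2). For $b\le\log T_d$, define
$$G=\log T_d-b,\qquad w=\min\{j\ge0:T_j\ge2^b\},\qquad s=d-w.$$
The *deficit* $G$ counts the missing bits. Dimension $w$ already supplies enough hidden words to fill the summary, and $s$ is the *spare dimension*. Our rate is
$$\Phi=d+G+s\left(\frac GH+\log(1+G)\right).\tag{1}$$

### 3.3 A General Bound under Summarized Feedback

**Theorem 3.2 (Summary Upper Bound).** *If $b\ge\log T_d$, then $\mathfrak S_M(d,K,b)\le d$. If $b\le\log T_d$, then $\mathfrak S_M(d,K,b)=O(\Phi)$, with a universal constant.*

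One quantity governs both this bound and our main construction. For words $z,v$ of equal length, the *exit* of $z$ from $v$ is the shortest prefix of $z$ that is not a prefix of $v$, or $z$ itself if $z=v$. The *width* of $Z\subseteq\Sigma^H$ is the largest number of distinct exits of its members from a single $v\in\Sigma^H$.

*Proof sketch.* After relabeling, all hidden words lie in $Z_d$. The summary names a cell in a partition of $Z_d$. A mistaken learner must then guess an exit, at a cost logarithmic in the width of the cell. We choose narrow cells whose common prefixes leave only $O(s+1)$ dimensions unresolved. Appendix A gives the proof.

## 4 TIGHT LOWER BOUNDS AND LEARNING CONSEQUENCES

**Definition 4.1 (Silent shattering).** Prompts $x_1,\dots,x_q$ are *silently shattered* under $\sigma$ if there are generators $f_\eta\in\mathcal F$, for $\eta\in\{0,1\}^q$, such that the endpoint of $f_\eta$ on $x_i$ is $\eta_i$ and its summary depends only on $i$ and $\eta_i$. They are silently shattered *in order* if the summary may also depend on $\eta_1,\dots,\eta_{i-1}$.

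Either property gives $\mathrm{Opt}(\mathcal F,\sigma)\ge q$: present the prompts in order and choose each $\eta_i$ to differ from the prediction.

In every construction, the designated prompts are distinct words of equal length that begin with $1$. Generators output $0$ wherever no other value is specified.

### 4.1 The Comb Construction

An *$r$-bit comb* consists of a *spine* $p\in\Sigma^M$ ending in $0$ and *teeth* $\tau_a\in\Sigma^M$ ending in $1$, one for each nonzero address $a\in\{0,1\}^r$. The teeth must have distinct exits from $p$.

A comb defines local rules on words $u$ of length less than $M$:

- $\rho_0(u)$ is the next symbol of $p$ if $u$ is a prefix of $p$, and is $0$ otherwise.
- $\rho_a(u)$ is the next symbol of $\tau_a$ if $u$ is a prefix of $\tau_a$, and is $\rho_0(u)$ otherwise.

The *load* of the comb is the largest number of nonzero values of any one of these rules.

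Fix $m,r,\ell\ge1$. Let $\mathcal C$ be the set of $r$-bit combs of load at most $\ell$, assumed nonempty. Identify $I=[m]\times[r]$ with a subset of a large prime field $\mathbb F_P$, and introduce a prompt $x_{\iota,\beta}$ for each $(\iota,\beta)\in I\times\mathbb F_P$. To every affine function $L$ on $\mathbb F_P$, called a *line*, and every $\iota\in I$, assign a comb $c(L,\iota)\in\mathcal C$. Appendix B.1 shows that the assignment can be chosen so that
$$\text{for every }\chi:I\times\mathbb F_P\to\mathcal C,\text{ some line }L\text{ has }c(L,\iota)=\chi(\iota,L(\iota))\text{ for all }\iota.\tag{2}$$

The class has one generator for each line $L$ and each $\theta\in(\{0,1\}^r)^m$. For $\iota=(i,j)$ and $|u|<M$, using the rules of the comb $c(L,\iota)$, set
$$f_{L,\theta}(x_{\iota,L(\iota)}u)=\begin{cases}\rho_{\theta_i}(u),&(\theta_i)_j=1,\\ \rho_0(u),&(\theta_i)_j=0.\end{cases}\tag{3}$$
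As in the shared-address family, the endpoint reads one bit of a block address. The line determines where in the trajectory that address is stored.

For $t\ge0$, define $W(t)=1+H(2^{t/H}-1)$.

**Theorem 4.2 (Comb Lower Bound).** *Let $b\le\log T_d$. In each case below there is a finite class of Littlestone dimension at most $d$ that, under every $b$-bit summary, silently shatters at least the stated number of prompts:*

1. *$(d-2M)\lfloor\log(1+W(G))\rfloor$, if $d>2M$;*
2. *$\frac s4\log W(G/8)-2d$, if $s\ge8$.*

*Proof sketch.* At each prompt, many trajectories share a summary, and they contain the teeth of a large comb. By (2), one line uses these combs at all of its prompts. A next-token learner finds the line within $\ell+1$ mistakes and then makes at most one mistake per block. Appendices B.1 and B.2 give the details.

### 4.2 The Nested-Key Construction

The comb construction needs spare dimension. A second class supplies the term $G$ even when $s=0$.

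Choose $1\le k\le\min\{d,H\}$ to maximize $\binom Hk(K-1)^k$. Make $Z_k$ a tree with root $0^H$: the parent of a word is obtained by zeroing its last nonzero symbol. Let $D$ be the set of nonroot nodes. For a large integer $n$, introduce a prompt $x_\phi$ for every $\phi:D\to[n]$.

A generator $f_{z,\kappa}$ is specified by a word $z$ of weight exactly $k$ and *keys* $\kappa\in[n]^k$. Let $z^{(i)}$ be the ancestor of $z$ at depth $i$. At a context $x_\phi u$, the generator acts as follows.

- If $u$ is the prefix of $z$ just before its $i$th nonzero symbol, and $\phi(z^{(l)})=\kappa_l$ for all $l\le i$, it outputs that symbol.
- If $|u|=H$, it outputs $1$ exactly when $u$ has weight $k$.

The trajectory is therefore $z1$ when all keys match. It is $z^{(i-1)}0$ when the first mismatch is at depth $i$.

**Theorem 4.3 (Nested-Key Lower Bound).** *Let $b\le\log T_d$. For sufficiently large $n$, this class has Littlestone dimension at most $d$. Under every $b$-bit summary it silently shatters, in order, at least $G/2-2d$ prompts.*

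*Proof sketch.* A dense set of prompts summarizes all words $z1$ in the same way, and one summary value covers the leaves of a large regular subtree. By changing keys within this dense set, we can query the bits of a leaf one level at a time. See Appendix B.3.

### 4.3 Matching Worst-Case Bounds

**Theorem 4.4 (Feedback-Bit Law).** *For all $d\ge1$, $K,M\ge2$, and integers $0\le b\le\log T_d$,*
$$\mathfrak S_M(d,K,b)=\Theta\!\left(d+G+s\left(\frac GH+\log(1+G)\right)\right),$$
*with universal constants. For $b\ge\log T_d$, the value is exactly $d$.*

In large dimension the law simplifies, and we can also identify its leading constant.

**Corollary 4.5 (Incompressibility).** *Let $d\ge4M$ and $b\le H\log K$, so that $G=H\log K-b$. Then*
$$\mathfrak S_M(d,K,b)=\Theta\big(d\,[1+G/H+\log(1+G)]\big).\tag{4}$$
*In particular, this is $O(d)$ if and only if $G=O(1)$. With $W=W(G)$,*
$$(d-2M)\lfloor\log(1+W)\rfloor\le\mathfrak S_M(d,K,b)\le d\,\big(\log W+\log\log(2W)+O(1)\big).\tag{5}$$
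*If $b=\lfloor\alpha H\log K\rfloor$ for a fixed $\alpha\in[0,1)$, then, as $d/M\to\infty$ and $KM\to\infty$,*
$$\mathfrak S_M(d,K,b)=(1+o(1))\,d\,\big[(1-\alpha)\log K+\log M\big].$$

Appendix B.4 proves both statements. For binary tokens in this last regime, the best summary of 99% of the original length has the same leading mistake bound as no summary at all.

### 4.4 Realizable PAC Consequences

In the PAC protocol, each independent training prompt comes with its endpoint and summary. Risk is the probability of an endpoint error.

**Corollary 4.6.** *Let $d\ge4M$, $b\le H\log K$, $0<\varepsilon\le1/8$, and $0<\delta\le1/100$. In the worst case over classes of Littlestone dimension at most $d$, the distribution-free realizable sample complexity under the best $b$-bit summary is*
$$\Theta\!\left(\frac{d\,[1+G/H+\log(1+G)]+\ln(1/\delta)}{\varepsilon}\right),$$
*with improper learners allowed.*

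*Proof sketch.* On a silently shattered set, summaries can be computed from endpoints. The upper bound follows by online-to-batch conversion. See Appendix C.

## 5 RANDOMIZED SUMMARIES

Now let the summary also depend on a seed, drawn afresh after each prediction. With *public coins* the learner sees the seed at no charge. With *private coins* it does not. Define $\mathfrak R^{\rm pub}_M$ and $\mathfrak R^{\rm priv}_M$ like $\mathfrak S_M$, using expected mistakes and allowing randomized learners. The target is fixed, and prompts may be chosen adaptively. Clearly $\mathfrak R^{\rm pub}_M\le\mathfrak R^{\rm priv}_M$.

**Theorem 5.1 (Public Coins).** *For all $d\ge1$, $K,M\ge2$, and $b\ge0$,*
$$\mathfrak R^{\rm pub}_M(d,K,b)=\Theta\!\left(d+\frac{d\log(KM)}{b+1}\right).$$
*A random hash of the trajectory, independent of the class, attains this rate.*

*Proof sketch.* The learner decodes each hash to the most likely trajectory under a prior built from the class. A wrong decoding usually eliminates all but a $2^{-\Omega(b)}$ fraction of the remaining prior mass, so wrong decodings are rare. The decoded trajectories are passed to a learner that tolerates errors. See Appendix D.

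**Theorem 5.2 (Private Coins).** *Put $\Lambda=H\log K$.*

1. *If $\beta\ge0$ is an integer and $b\ge2\beta+\lceil\log(M\log K)\rceil+5$, then $\mathfrak R^{\rm priv}_M(d,K,b)=O(d+d\log(KM)/(\beta+1))$.*
2. *If $d\ge4M$, $\Lambda\ge2$, and $2^b\le\Lambda/(24\log\Lambda)$, then $\mathfrak R^{\rm priv}_M(d,K,b)=\Theta(d\log(KM))$.*

With either kind of coin, $\Theta(\log(KM))$ bits are therefore necessary and sufficient for $O(d)$ expected mistakes. These two theorems and (4) give Table 1.

## 6 CONCLUSION

We determined, up to constants, how far the feedback cost of trajectory learning can be reduced in the worst case. For $d\ge4M$, a deterministic summary that preserves $O(d)$ mistakes can discard only constantly many hidden bits. A randomized summary needs only $O(\log(KM))$ bits in total.

The lower bounds use unrestricted finite classes, possibly with long prompts, and summaries that have no memory. A summarizer with memory could simulate the learner and report its first wrong token. All our bounds are information-theoretic, and we make no claim about efficient learners or particular architectures.

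## REFERENCES

A. Altabaa, O. Montasser, and J. Lafferty. CoT information: Improved sample complexity under chain-of-thought supervision. *NeurIPS*, 2025.

Anonymous. Hidden routing: A tight alphabet-size gap in autoregressive online learning. Under review at *ICLR*, 2027.

P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 16, 2015.

I. Doron-Arad, I. Mehalel, and E. Mossel. A theory of online learning with autoregressive chain-of-thought reasoning. arXiv:2605.06819, 2026.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82, 1989.

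S. Hanneke, I. Mehalel, and S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers: How chain-of-thought heterogeneity affects efficient learnability. arXiv:2604.24737, 2026.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

J. Li, R. Li, Y. Zhou, B. Ma, and J. Z. Pan. Chain of thought compression: A theoretical analysis. arXiv:2601.21576, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

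N. Littlestone. From on-line to batch learning. *COLT*, 1989.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39, 1991.

D. Scheder. Unsatisfiable linear CNF formulas are large and complex. *STACS*, 2010.

## A PROOFS FOR THE GENERAL UPPER BOUND

### A.1 Elementary Facts

Let $V$ be a nonempty class of finite dimension. At any word $u$, at most one fiber $\{f\in V:f(u)=c\}$ has dimension $\mathrm{Ldim}(V)$, since two such fibers would give a deeper shattered tree. Let $g_V(u)$ be the label of a nonempty fiber of largest dimension. The rollout of $g_V$ on a prompt is the *reference trajectory* of $V$. Looking at the first disagreement gives the following fact.

**Dimension descent.** Suppose all members of a nonempty $V'\subseteq V$ generate, from one prompt, a common prefix that is not a prefix of the reference trajectory. Then $\mathrm{Ldim}(V')<\mathrm{Ldim}(V)$.

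Next put $a_j=\binom Hj(K-1)^j$. The ratios
$$\lambda_j=\frac{a_j}{a_{j-1}}=\frac{(H-j+1)(K-1)}{j}$$
decrease for $1\le j\le H$. Hence, in this range,
$$T_j\ge\sum_{i=1}^j\lambda_ia_{i-1}\ge\lambda_jT_{j-1}.\tag{6}$$
Since $a_{j+1}\le\lambda_ja_j$, we get $a_{j+1}/T_j\le a_j/T_{j-1}$. Also $T_j$ is constant for $j\ge H$. Thus **$\log T_j$ is concave** on the nonnegative integers.

We also use the inequality $s\log(d/s)\le d$ for $0<s\le d$.

### A.2 Learning from a Partition

**Lemma A.1.** *Suppose $Z_d$ is partitioned into at most $2^b$ cells of width at most $N$, where $N\ge1$.*

1. *Then $\mathfrak S_M(d,K,b)\le d(\log N+\log\log(2N)+O(1))$.*
2. *If $k\ge0$ and every nonsingleton cell has a common prefix of weight at least $d-k$, then $\mathfrak S_M(d,K,b)\le d+3k\log(2N)$.*

*Proof.* Fix a class $\mathcal F$ of dimension at most $d$.

**The summary.** For a prompt $x$, define $\nu_x:\Sigma^H\to\Sigma^H$ as follows. At position $t$ of a word $z$, swap the symbols $0$ and $g_V(xz_{<t})$, where $V$ is the subclass generating $z_{<t}$ from $x$. Make no swap if $V$ is empty.

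This map is a bijection that preserves lengths of common prefixes, so it preserves width. Each nonzero relabeled symbol lowers the dimension. A relabeled prefix of weight $j$ is therefore generated by a subclass of dimension at most $d-j$. In particular, every realized hidden word $z$ has $\nu_x(z)\in Z_d$. The summary names the cell containing $\nu_x(z)$.

**A voting learner.** Suppose the target lies in a known subclass of dimension at most $k$, and fix $A>1$. Maintain a list of nonempty subclasses, initially just this one. Give each listed $V$ mass $(AN)^{\mathrm{Ldim}(V)}$, and predict the reference endpoint with the largest total mass.

After a mistake, the subclasses with a wrong reference endpoint carry at least half the mass. In each such $V$, discard the members inconsistent with the feedback. Group the rest by the exit of their trajectory from the reference trajectory of $V$, and replace $V$ by these groups.

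The retained hidden words form a set of width at most $N$, and the endpoint is known. There are thus at most $N$ groups. Each has smaller dimension than $V$, so together they have at most $1/A$ of its mass. The total mass is multiplied by at most $(A+1)/(2A)$. It stays at least $1$, because the target is never discarded. The number of mistakes is at most
$$\frac{k\log(AN)}{\log(2A/(A+1))}.\tag{7}$$

**Part 1.** Take $k=d$ and $A=3\log(2N)\ge3$. The denominator in (7) is at least $1-3/(2A)$, whose reciprocal is at most $1+3/A$. This gives the stated bound.

**Part 2.** Begin with $V=\mathcal F$ and predict its reference endpoint. After a mistake with a singleton cell, the trajectory is known, so restrict $V$ to it. This lowers the dimension. At the first mistake with a nonsingleton cell, its common prefix places the target in a known subclass of dimension at most $k$. Switch to the voting learner with $A=2$.

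Before the switch, a mistake is possible only while $\mathrm{Ldim}(V)\ge1$. There are therefore at most $d$ mistakes up to and including the switch. By (7), at most $3k\log(2N)$ follow. ∎

**Lemma A.2 (Coarsening).** *Let $1\le h\le H$ be an integer and let $\gamma>0$. Then $\Sigma^H$ has a partition into at most $K^H/\min\{K^h,2^\gamma\}$ cells of width at most $3h2^{\gamma/h}$, each constant on its first $H-h$ positions.*

*Proof.* Put $g=\lceil2^{1+\gamma/h}\rceil\le3\cdot2^{\gamma/h}$. Split $\Sigma$ into $\lceil K/g\rceil$ groups of size at most $g$. There is one group if $g\ge K$, and there are at most $2K/g\le K2^{-\gamma/h}$ otherwise. A cell specifies the first $H-h$ symbols and the groups of the last $h$.

If a word $v$ does not share the fixed prefix, the cell has one exit from $v$. Otherwise it has at most $g$ exits of each of the last $h$ lengths. ∎

### A.3 Proof of Theorem 3.2

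If $b\ge\log T_d$, apply Lemma A.1 with singleton cells and $k=0$. If $0\le G\le1$, cells of size at most two give $O(d)$ mistakes. Assume from now on that $G>1$.

Put $j_0=d-2(s+1)$. If $j_0\ge0$, the integers $j_0,w-1,d$ are equally spaced. Concavity then gives
$$\log T_{j_0}\le2\log T_{w-1}-\log T_d<b-G<b-1.\tag{8}$$
Let $\mu=H(1-1/K)$, the mean weight of a uniformly random hidden word.

**Case 1: $d\le\mu$.** If $j_0\ge0$, group the words of $Z_d$ by the result of zeroing every nonzero symbol after the first $j_0$. There are $T_{j_0}$ groups, and each is a singleton or has a common prefix of weight $j_0$. If $j_0<0$, use one group.

Cut each group into as few cells as possible of size at most $n_0=\lceil2^{G+1}\rceil$. If $j_0\ge0$, the number of cells is at most $T_{j_0}+T_d/n_0\le2^b$, by (8). Otherwise it is at most $\lceil2^{b-1}\rceil\le2^b$. Every subset of $\Sigma^H$ has width at most $KH$. Lemma A.1 therefore applies with $k=2(s+1)$ and $N=\min\{n_0,KH\}$.

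For $s=0$ the resulting bound is $O(d+G)$. For $s\ge1$ it is $d+O(s\log(KH))$, and it remains to show that $s\log(KH)=O(\Phi)$.

By (6), $G\ge\sum_{j=w+1}^d\log\lambda_j$. We use this twice. First, for $j\le d\le H$,
$$\lambda_j\ge\frac{H(K-1)}d\cdot\frac{d-j+1}d.$$
The product of the factors $(d-j+1)/d$ is at least $d!/d^d\ge e^{-d}$. Hence
$$s\log(H(K-1))\le G+2d+s\log d.\tag{9}$$
Second, for $j\le d\le\mu$,
$$\lambda_j=1+\frac{K(\mu-j)+K-1}{j}\ge1+\frac{d-j+1}{d}.$$
Since $\log(1+t)\ge t$ on $[0,1]$, this gives $G\ge s^2/(2d)$. Equivalently, $d\le2G(d/s)^2$. It follows that $s\log d\le s\log(1+G)+3d$. Substituting in (9) and using $K\le2(K-1)$ completes this case.

**Case 2: $d>\mu$.** A binomial variable of mean $\mu$ has a median at most $\lceil\mu\rceil$ (Kaas & Buhrman, 1980). Thus $T_d\ge K^H/2$, and so $K^H\le2^{b+G+1}$.

We also have
$$G\le\frac{s+1}{d}\log T_d\le2(s+1)\log K.\tag{10}$$
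The first inequality is immediate if $w=0$. Otherwise it follows from $b>\log T_{w-1}\ge\frac{w-1}d\log T_d$, which uses concavity and $T_0=1$. The second inequality uses $d>H/2$.

Apply Lemma A.2 with $\gamma=\lceil G\rceil+2$ and $h=\min\{H,\gamma,2s+4\}$. By (10), either $h=H$ or $K^h\ge2^{G+2}$. There are thus at most $\max\{1,2^{b-1}\}$ cells. Restrict them to $Z_d$. If $j_0\ge0$, remove the words of $Z_{j_0}$ from their cells and make them singletons. By (8), the total number of cells is at most $2^b$.

All other words have weight at least $j_0+1$. Their cells have common prefixes of weight at least $j_0+1-h\ge d-(4s+5)$. Lemma A.1 gives the bound
$$d+O\big((s+1)(1+\log\gamma+\gamma/h)\big).$$
Since $\gamma/h\le1+\gamma/H+\gamma/(2s+4)$ and $\gamma\le G+3$, this is $O(\Phi)$. ∎

## B PROOFS FOR THE LOWER BOUNDS

### B.1 The Comb Class

**Existence of the assignment.** Let $R=|\mathcal C|$ and $q=mr$. Choose all combs $c(L,\iota)$ independently and uniformly. For a fixed $\chi$, each of the $P^2$ lines satisfies the condition in (2) with probability $R^{-q}$, independently of the others. There are $R^{qP}$ choices of $\chi$. So (2) fails with probability at most
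$$R^{qP}\exp(-P^2R^{-q}),$$
which is below one for every prime $P>\max\{q,\,qR^q\ln R\}$.

**Lemma B.1.** *The class (3) has Littlestone dimension at most $\ell+1+m$.*

*Proof.* We give a next-token learner. It first predicts $0$, except at words where it has already seen a nonzero value. It continues until it has seen nonzero values on extensions of two different prompts. The target has at most $\ell$ nonzero values on the extensions of any one prompt, so this stage has at most $\ell+1$ mistakes. The two prompts lie on the target's line and determine it.

Once the line is known, so are all its combs. The learner predicts correctly off the line and in every block whose address it knows. In the other blocks it follows $\rho_0$.

Suppose it errs in block $i$, at local context $u$ with true symbol $c$. Then $c=\rho_{\theta_i}(u)\ne\rho_0(u)$, so $uc$ is a prefix of $\tau_{\theta_i}$ but not of the spine. The word $uc$ determines the exit of that tooth, and hence $\theta_i$. There are at most $m$ such mistakes. ∎

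**Lemma B.2.** *Suppose that at every prompt some comb in $\mathcal C$ has all its teeth mapped to the same summary. Then $mr$ prompts are silently shattered.*

*Proof.* Let $\chi$ select such a comb at each prompt, and take the line $L$ given by (2). On $x_{\iota,L(\iota)}$, with $\iota=(i,j)$, the endpoint of $f_{L,\theta}$ is $(\theta_i)_j$. When this bit is $0$, the trajectory is the spine. When it is $1$, the trajectory is a tooth. In both cases the bit determines the summary. ∎

### B.2 Proof of Theorem 4.2

**Lemma B.3.** *Every nonempty $Z\subseteq\Sigma^H$ contains a word $v$ from which its members have at least $W(\log|Z|)$ distinct exits.*

*Proof.* Walk down the prefix tree of $Z$, always moving to a child with the most words below it. Let $v$ be the word reached, and let $k_t$ be the number of children available at step $t$. Then $|Z|\le\prod_tk_t$. The number of exits from $v$ is $1+\sum_t(k_t-1)$. By the arithmetic–geometric mean inequality, this is at least $1+H(|Z|^{1/H}-1)$. ∎

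Given such $Z$ and $v$, select one $z\in Z$ for each exit. The words $z1$ have distinct exits from $v0$. They can therefore serve as teeth for the spine $v0$.

**Part 1.** Take $\ell=2M-1$, $m=d-2M$, and $r=\lfloor\log(1+W(G))\rfloor$. Here $T_d=K^H$. For any summary and any prompt $x$, some set of at least $2^G$ words $z$ has a common value $\sigma(x,z1)$. Lemma B.3 gives at least $W(G)\ge2^r-1$ teeth with this summary. Each local rule has at most $M+H=\ell$ nonzero values. Lemmas B.1 and B.2 finish the proof.

**Part 2.** Put $k=\lfloor s/4\rfloor\ge s/8$. Concavity gives
$$\log T_{w+k}-b\ge\Big(1-\frac ks\Big)(\log T_w-b)+\frac ksG\ge\frac G8.$$
Apply the preceding argument within $Z_{w+k}$. At each prompt we obtain a spine $v0$ and at least $W(G/8)$ teeth with a common summary. Every tooth has weight at most $w+k+1$.

We now reduce the load. For each tooth, record the weight of its longest common prefix with $v0$. This is an integer in $[0,d)$. Cover that range by $\lceil d/k\rceil\le16d/s$ intervals $[jk,(j+1)k)$, and retain the teeth from the most popular interval. Their number is at least
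$$n_1=\max\Big\{1,\ \frac{sW(G/8)}{16d}\Big\}.$$
Form a new spine by zeroing all nonzero symbols of $v0$ after the first $(j+1)k$.

The common prefix of a retained tooth with $v0$ has weight less than $(j+1)k$. So the new spine agrees with $v0$ up to and including the position of that tooth's exit, and the exits remain distinct. The new spine has at most $k$ nonzero symbols beyond that common prefix. The load is therefore at most $\ell=w+2k+1$.

Take $m=d-\ell-1\ge s/2-2\ge s/4$ and $r=\lfloor\log(1+n_1)\rfloor$. These parameters do not depend on the summary. Lemmas B.1 and B.2 give dimension at most $d$ and a silently shattered set of size
$$mr\ge\frac s4\Big(\log W(G/8)-\log\frac ds-5\Big)\ge\frac s4\log W(G/8)-2d.\qquad∎$$

### B.3 Proof of Theorem 4.3

**Dimension.** A next-token learner maintains a depth $i$, initially $0$, such that it knows $z^{(i)}$ and $\kappa_1,\dots,\kappa_i$. It then knows every context at which one of the first $i$ nonzero symbols is emitted. It also knows the endpoint rule, which is common to the class. It predicts $0$ elsewhere.

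A mistake is a nonzero symbol $c$ at a context $x_\phi u$, where $uc$ has some weight $i'>i$. This reveals $z^{(i')}=uc0\cdots0$ and the keys $\kappa_l=\phi(z^{(l)})$ for $l\le i'$. Hence there are at most $k\le d$ mistakes.

**A common summary.** Put $\delta_0=2^{-ba_k}$ and fix $n>|D|^2/\delta_0$. Given $\sigma$, color each $\phi\in[n]^D$ by the function $z\mapsto\sigma(x_\phi,z1)$ on words of weight $k$. Some color class $\mathcal A$ has density at least $\delta_0$. Its function is constant on a set $Y$ with
$$|Y|\ge a_k2^{-b}\ge2^G/(d+1).$$
The last inequality holds because $a_1\ge a_0$, so $a_k$ is the largest term of $T_d$.

**A regular subtree.** Let $n_r$ count the nodes having between $2^r$ and $2^{r+1}-1$ children in $Y$. Then $|Y|\le\sum_{r\ge0}2^{r+1}n_r$, so some $r$ has $n_r\ge|Y|/4^{r+1}$. Call it $r_k$. Repeat with these parent nodes in place of $Y$ to obtain $r_{k-1},\dots,r_1$. At the root we find $1\ge|Y|/4^{\sum_i(r_i+1)}$.

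Selecting children from the root downward gives a subtree with leaves in $Y$, in which every node of depth $i-1$ has exactly $2^{r_i}$ children. The number $q=\sum_ir_i$ satisfies
$$|D|\ge q\ge\tfrac12\log|Y|-k\ge G/2-2d.$$
Label the children of each node of depth $i-1$ bijectively by $\{0,1\}^{r_i}$. For $j\in[r_i]$, let $D_{i,j}$ be the set of subtree nodes of depth $i$ whose label has $j$th bit $0$.

**The prompts.** Call $\phi$ *bad for $(i,j)$* if at most a $|D|/n$ fraction of the maps agreeing with $\phi$ outside $D_{i,j}$ lie in $\mathcal A$. The members of $\mathcal A$ that are bad for a given pair have density at most $|D|/n$ in $[n]^D$. Since $q|D|/n<\delta_0$, some $\phi$ is bad for no pair. Fix it.

Among the maps agreeing with $\phi$ outside $D_{i,j}$, at most a $|D|/n$ fraction also agree with it somewhere inside $D_{i,j}$. Hence some $\phi_{i,j}\in\mathcal A$ differs from $\phi$ exactly on $D_{i,j}$.

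**Shattering.** For each leaf $z$ of the subtree, take the generator with keys $\kappa_l=\phi(z^{(l)})$. Its endpoint on $x_{\phi_{i,j}}$ is the $j$th bit of the label of $z^{(i)}$, so all $2^q$ patterns occur. Order the prompts by increasing $i$.

If the endpoint is $1$, the trajectory is $z1$ with $z\in Y$, and its summary does not depend on $z$. If the endpoint is $0$, the trajectory is $z^{(i-1)}0$, which the earlier endpoints determine. The prompts are therefore silently shattered in order. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

Write $\mathfrak S=\mathfrak S_M(d,K,b)$. Consider $d$ prompts, each with hidden word $0^H$ and a freely chosen binary endpoint. This *free class* has $2^d$ members and dimension $d$, and it silently shatters its prompts. Thus $\mathfrak S\ge d$ for every $b$.

For $b\le\log T_d$, Theorem 4.3 now gives $G\le6\mathfrak S$. If $s<8$, the last term of (1) is $O(G)$. If $s\ge8$, Theorem 4.2 gives $s\log W(G/8)\le12\mathfrak S$. Since $W(t)\ge\max\{2^{t/H},\,1+t\ln2\}$,
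$$\log W(G)\ge\log W(G/8)=\Omega\big(G/H+\log(1+G)\big).\tag{11}$$
Hence $\Phi=O(\mathfrak S)$. Together with Theorem 3.2, this proves Theorem 4.4.

Now let $d\ge4M$. Then $w\le H$, so $s\ge d/2\ge H$, and (4) follows. The lower bound in (5) is Theorem 4.2.

For the upper bound we may assume $G>0$. Apply Lemma A.2 with $\gamma=\lceil G\rceil$ and $h=\min\{H,\gamma\}$. Since $\min\{K^h,2^\gamma\}\ge2^G$, there are at most $2^b$ cells. If $\gamma\le H$, their width is at most $6(1+G)\le9W$. Otherwise $G>H$, and their width is at most $6H2^{G/H}\le12W$. Part 1 of Lemma A.1 gives (5).

Finally, for $b=\lfloor\alpha H\log K\rfloor$ we have $K^{1-\alpha}\le2^{G/H}\le2K^{1-\alpha}$. Thus $W=\Theta_\alpha(MK^{1-\alpha})$, and (5) gives the asymptotic formula. ∎

## C PROOF OF THE PAC CONSEQUENCE

**Lower bound.** We use the bound of Ehrenfeucht et al. (1989) in the form given by Anonymous (2027, Proposition C.1). Suppose a family realizes all binary labelings of $q\ge1$ points and is identically $0$ at one further point. Then, for $\varepsilon\le1/8$ and $\delta\le1/100$, every learner needs $\Omega((q+\ln(1/\delta))/\varepsilon)$ examples.

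Apply this to the silently shattered set from part 1 of Theorem 4.2, together with the empty prompt, whose trajectory is always $0^M$. On these points each summary is a known function of the prompt and its endpoint, so summaries cannot lower the sample complexity. By (11), $q=\Omega(d[1+G/H+\log(1+G)])$.

**Upper bound.** We use online-to-batch conversion, an idea due to Littlestone (1989). Run a learner with mistake bound $B\le\mathfrak S_M(d,K,b)$ on $n$ examples. Let $R_i$ be the risk of its $i$th predictor, and let $X_i$ indicate a mistake in round $i$. Conditionally on the past,
$$\mathbb E\,e^{-X_i}=1-(1-1/e)R_i\le e^{-R_i/2}.$$
So $\exp\sum_i(R_i/2-X_i)$ has expectation at most one. With probability at least $1-\delta$, Markov's inequality gives $\sum_iR_i\le2(B+\ln(1/\delta))$. The plurality vote of the $n$ predictors errs only where at least half of them err. Its risk is then at most $4(B+\ln(1/\delta))/n$. Now apply (4). ∎

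## D PROOFS FOR RANDOMIZED SUMMARIES

### D.1 Learning from Hashes

**Lemma D.1.** *Suppose that after each prediction the learner sees the endpoint, a fresh random function $\psi$, and its value on the trajectory. Suppose $\beta\ge0$ and $\Pr[\psi(\tau)=\psi(\tau')]\le2^{-\beta}$ for all distinct $\tau,\tau'\in\Sigma^M$. Then every class of dimension at most $d$ can be learned with $O(d+d\log(KM)/(\beta+1))$ expected mistakes.*

*Proof.* If $\beta<42$, ignore the hashes and use Lemma A.1 with one cell and $N=KH$. Assume $\beta\ge42$. The learner updates only after mistakes. Let $x_i,\tau_i,\psi_i$ be the prompt, trajectory and hash function at its $i$th mistake. Fix a finite number of rounds, and let $n$ be the number of mistakes in them.

**A prior on trajectories.** Given $x_1,x_2,\dots$, generate a sequence of candidate trajectories one token at a time. Let $V$ be the subclass consistent with all candidate tokens generated so far. With probability $M/(M+1)$, emit the value of $g_V$ at the current context, or $0$ if $V$ is empty. Otherwise emit a uniformly random different token.

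The true sequence departs from $g_V$ at most $d$ times. With $B=K(M+1)$, the prior probability of $\tau_1,\dots,\tau_n$ is therefore at least $e^{-n}B^{-d}$.

**Decoding.** Let $\pi_i$ be the prior probability that the first $i$ candidates have the observed hash values. Then
$$1=\pi_0\ge\pi_1\ge\dots\ge\pi_n\ge e^{-n}B^{-d}.$$
Let $P_i$ be the law of the $i$th candidate, given that the first $i-1$ candidates have the observed hash values. It does not depend on $\psi_i$. Decode to a trajectory $\hat\tau_i$ of largest $P_i$-probability among those with hash value $\psi_i(\tau_i)$.

Let $c_i$ be the $P_i$-mass of the trajectories other than $\tau_i$ with this hash value. Call $i$ *unlucky* if $c_i>2^{-\beta/2}$. Conditionally on everything before $\psi_i$ is drawn, $\mathbb E\,c_i\le2^{-\beta}$. So $i$ is unlucky with conditional probability at most $2^{-\beta/2}$. The number $U$ of unlucky mistakes satisfies $\mathbb E\,U\le2^{-21}\,\mathbb E\,n$.

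If $\hat\tau_i\ne\tau_i$, then $P_i(\tau_i)\le c_i$. If moreover $i$ is not unlucky, then
$$\pi_i/\pi_{i-1}=P_i(\tau_i)+c_i\le2^{1-\beta/2}.$$
The number $E$ of wrong decodings thus satisfies
$$E\le U+\frac{n\log e+d\log B}{\beta/2-1}.\tag{12}$$

**Prediction.** Maintain a list of subclasses with masses, initially $\mathcal F$ with mass one. Predict the reference endpoint of largest total mass. After mistake $i$, replace each $V$ with a wrong reference endpoint by two entries, each with a quarter of its mass. One is $V$ itself. The other is the subclass of $V$ generating $\hat\tau_i$ on $x_i$, and it is dropped if empty. After $n$ mistakes the total mass is at most $(3/4)^n$.

Follow the entries that, at each split, accept $\hat\tau_i$ exactly when it is correct. They always contain the target. By dimension descent they accept at most $d$ times, and they reject at most $E$ times. Hence $4^{-d-E}\le(3/4)^n$, which gives $n\le5(d+E)$.

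Substitute (12) and take expectations. Since $\beta/2-1\ge20$, the multiples of $\mathbb E\,n$ on the right sum to less than $\frac12\mathbb E\,n$. Therefore
$$\mathbb E\,n\le10d+\frac{10d\log B}{\beta/2-1},$$
uniformly in the number of rounds. ∎

### D.2 Proof of Theorem 5.1

For the upper bound, apply Lemma D.1 to a uniformly random function from $\Sigma^M$ to $\{0,1\}^b$.

For the lower bound, the free class with uniformly random endpoints forces $d/2$ expected mistakes. For the second term, let $J$ be the set of hidden words of weight one, so that $|J|=H(K-1)\ge KM/4$. Introduce prompts $x_{i,A}$ for $i\in[d]$ and $A\subseteq J$.

For $\theta\in J^d$, define $f_\theta$ as follows. If $\theta_i\in A$ has its nonzero symbol at position $t$, then $f_\theta$ emits that symbol at $x_{i,A}0^{t-1}$. After any nonzero hidden word it emits $1$. Its endpoint on $x_{i,A}$ thus indicates whether $\theta_i\in A$. A nonzero hidden symbol reveals $\theta_i$, so the class has dimension at most $d$.

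Draw $\theta$ uniformly, and query the blocks in turn with independent uniform sets $A$. Consider block $i$ after $t$ queries to it. Condition on the earlier sets, the seeds, and the other blocks. The feedback partitions $J$ into at most $2^{(b+1)t}$ parts, and $\theta_i$ is uniform on its part. If $2^{(b+1)t}\le|J|/2$, that part has some size $u\ge2$ with probability at least $1/2$.

The fraction of this part lying in the next set $A$ has mean $1/2$ and standard deviation $1/(2\sqrt u)$. The smaller side therefore has expected fraction at least $\frac12-\frac1{2\sqrt u}>\frac17$. Each such query causes a mistake with probability at least $1/14$. This yields at least
$$\frac d{14}\cdot\frac{\log(KM)-3}{b+1}$$
expected mistakes. Combining this with the bound $d/2$ proves the theorem. ∎

### D.3 Proof of Theorem 5.2

**Part 1.** Draw $t=2^{\beta+4+\lceil\log(M\log K)\rceil}$ independent uniform functions from $\Sigma^M$ to $\{0,1\}^{\beta+1}$. By the Chernoff bound, a given pair of distinct trajectories collides under more than a $2^{-\beta}$ fraction of them with probability at most $\exp(-t2^{-\beta}/6)<K^{-2M}$. So some list of $t$ functions works for all pairs. The summary selects a function from this list uniformly and sends its index and its value. This fits in $b$ bits, and Lemma D.1 applies.

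**Part 2.** The upper bound holds with no summary. For the lower bound, take the class from part 1 of Theorem 4.2 with budget $b'=\lfloor\Lambda/2\rfloor$. It has $m\ge d/2$ blocks. Its deficit is at least $\Lambda/2$, so its address length $r$ is $\Omega(\log(KM))$. Also $r\le\log(KM)\le2\Lambda$.

Fix a private-coin summary. For each prompt and trajectory, round every message probability down to a multiple of $1/Q$, where $Q=2^{b+2}r\le8\Lambda^2$. Since $Q+1\le\Lambda^6$, the number of possible rounded vectors is at most
$$(Q+1)^{2^b}\le2^{6\cdot2^b\log\Lambda}\le2^{\Lambda/4}\le2^{b'}.$$
The rounded vector is therefore a deterministic $b'$-bit summary. Take the line that Lemma B.2 supplies for it. Draw $\theta$ uniformly, and query the $mr$ prompts of this line block by block.

Each message law is the sum of its rounded part and a remainder of mass at most $1/(4r)$. Tell the learner which part produced each message. The rounded part depends only on the prompt and its endpoint, and different blocks are independent. So, until the remainder is used in the current block, the next endpoint is a uniform bit given the history.

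At any query, the remainder has already been used in its block with probability at most $1/4$. Each query thus causes a mistake with probability at least $3/8$. The expected total is at least $3mr/8=\Omega(d\log(KM))$. ∎
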